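# On the Classification Performance of Arbitrarily Compressed Gaussian Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenspace overlap score of May, Zhang, Dao and Ré measures how much of an embedding's column span survives compression. It determines the average loss of least-squares regression. A classifier, however, needs only signs, so a nonlinear compression might keep the accuracy while losing the span. We rule this out in the following setting: the original embedding has $n\ge d^{1+\alpha}$ Gaussian rows of dimension $d\to\infty$, tasks are random halfspaces, and each task uses its best linear classifier with $d^{o(1)}$ bits of precision. The compressed embedding is an *arbitrary* matrix with $k\le d$ columns. After optimizing over positive row scalings, the classification error lies, up to vanishing terms, between $c(1-\mathcal E)$ and $2\sqrt{1-\mathcal E}$, where $\mathcal E$ is the score and $c$ is an absolute constant. Both exponents are optimal. In the same setting, the least error attainable with $k$ dimensions is $\frac1\pi\arccos\sqrt{k/d}+o(1)$, so no nonlinear method improves on PCA.

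## 1 Introduction

A compressed embedding is often shared by many downstream tasks, so one would like to assess it without training a model for each. May et al. [1] proposed the eigenspace overlap score for this purpose. They computed the average squared loss in terms of the score, bounded convex Lipschitz losses from above, and observed that the score ranks compressed embeddings well by accuracy and F1.

Their theory does not justify *rejecting* an embedding with a low score when the tasks are classification tasks. The least-squares weights depend linearly on the labels, so good regression on most tasks automatically gives a linear map back to the original embedding. The best classifier can depend on the task in any way, and a learned compression can depend on the embedding in any way. It is not clear that any linear relation has to survive.

We show that one does. We assume a high-dimensional Gaussian embedding with $n\ge d^{1+\alpha}$ words, random linear tasks, and linear classifiers with $d^{o(1)}$ bits of precision. The only assumption on the compression is that it does not increase the dimension.

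- **The score characterizes classification performance** (Theorem 1). Up to row scaling, which leaves all signs unchanged, the error is small if and only if the score is close to one. The constants do not depend on the dimension, and the exponents are optimal.
- **PCA is optimal among all dimensionality reductions** (Theorem 2). Average error $\varepsilon<1/2$ requires $(\cos^2\pi\varepsilon-o(1))\,d$ dimensions, however the features are constructed.

The same tools give an exact formula for the error of any fixed pair of embeddings that satisfies a fourth-moment condition (Theorem 3). This covers uniform quantization of Gaussian embeddings.

The main difficulty is that an arbitrary compression obeys no central limit theorem. We show that conditioning on $o(d)$ bits about the task and $o(d)$ bits about the word always restores enough of one. So little information cannot reveal the labels.

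Section 2 describes the setting and Section 3 states the results. Sections 4 and 5 discuss related work and open questions. All proofs are in the appendices.

## 2 Background and Motivation

### 2.1 The Eigenspace Overlap Score

Let $X\in\mathbb R^{n\times d}$ have rank $d$, and let $\tilde X\in\mathbb R^{n\times k}$ with $1\le k\le d$. If $U$ and $\tilde U$ are orthonormal bases of their column spans, the score of [1] is
$$\mathcal E(X,\tilde X)=\tfrac1d\|U^T\tilde U\|_F^2 .$$

### 2.2 Classification Tasks

We threshold the random label vectors of [1]. A task has labels $y=\operatorname{sign}(Uz)$, where $z\sim N(0,I_d)$. Write $|\cdot|$ for the Euclidean norm and $\operatorname{clip}(s)=\max(-1,\min(1,s))$.

**Definition 1.** The classification risk at precision $b$ is
$$\mathcal R_b(X,\tilde X)=\mathbb E_z\ \min_{\substack{p\in\operatorname{span}\tilde X\\ |p|\le 2^b\sqrt n}}\ \frac1n\sum_{i=1}^n\frac{1-y_i\operatorname{clip}(p_i)}2 .$$

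The summand is the probability of a wrong sign when uniform noise on $[-1,1]$ is added to the logit $p_i$. Logits may be $2^b$ times larger than this noise.

Lower bounds on $\mathcal R_b$ apply to the ordinary zero-one error in finite precision. Suppose the embedding entries and the classifier weights are integers of magnitude at most $2^B$. Then the logits are feasible for $b\ge 2B+\log_2k$, and the summand is the zero-one loss with ties broken by a coin.

All limits are as $d\to\infty$. We use two assumptions.

- **(P)** The precision is an integer with $b\to\infty$ and $b=d^{o(1)}$.
- **(G)** The rows of $X$ are independent $N(0,\Sigma_0)$ vectors with $\Sigma_0$ invertible, and $n\ge d^{1+\alpha}$ for a fixed $\alpha>0$. The matrix $\tilde X\in\mathbb R^{n\times k}$, with $k=k(d)\le d$, has an arbitrary joint distribution with $X$.

The compressor may therefore inspect the whole vocabulary and use unlimited computation. We write $o_P(1)$ for terms that tend to zero in probability.

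### 2.3 Two Motivating Observations

First, the score cannot characterize accuracy unless row scaling is taken into account. Under (G), multiply a fixed fraction $\delta$ of the rows of $X$ by $1/\delta$. No classifier changes its predictions, but the score drops to at most $4\delta+o_P(1)$. We therefore optimize over positive diagonal matrices $\Lambda$:
$$\mathcal E^*=\sup_\Lambda\mathcal E(X,\Lambda\tilde X),\qquad \mathcal R^*=\inf_\Lambda\mathcal R_b(X,\Lambda\tilde X).$$

Second, preserving classifiers does not in itself force linearity. In the plane, every homeomorphism of the circle that preserves antipodal pairs maps half-circles to half-circles, and most such maps are not linear up to scaling. A converse has to make use of the dimension.

## 3 The Eigenspace Overlap Score and Classification

### 3.1 A Two-Sided Bound for Every Compression

**Theorem 1.** *There is an absolute constant $c>0$ such that, under (P) and (G),*
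$$c\,(1-\mathcal E^*)-o_P(1)\ \le\ \mathcal R^*\ \le\ 2\sqrt{1-\mathcal E^*}+o_P(1).$$
*Neither exponent of $1-\mathcal E^*$ can be improved.*

The left inequality is the substantial one. Suppose separately trained classifiers on $\tilde X$ have average error $\varepsilon$. Then one linear map, together with one scale per word, reconstructs the whitened original embedding with relative squared error $O(\varepsilon)+o_P(1)$.

### 3.2 Dimensionality Reduction

**Theorem 2.** *Under (P) and (G),*
$$\mathcal R_b(X,\tilde X)\ \ge\ \mathcal R^*\ \ge\ \frac1\pi\arccos\sqrt{k/d}-o_P(1).$$
*The top $k$ principal components of $X$ attain this bound up to $o_P(1)$.*

For regression, the optimality of linear projection is a rank count. Theorem 2 shows that passing to signs gains nothing, even in the constant.

### 3.3 Uniform Quantization

Under a fourth-moment condition, the two-sided bound becomes a formula.

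**Definition 2.** For a random vector $Z$ with $\mathbb EZZ^T=I$, let
$$\lambda(Z)=\sup_{|F|\le1}\big\|\mathbb E[F(Z)(ZZ^T-I)]\big\|_F^2,$$
where $F$ ranges over real functions. Let $\lambda(X,\tilde X)=\lambda(Z)$ for $Z$ a uniformly random row of $\sqrt n\,U_+$, where $U_+$ is an orthonormal basis of the joint column span of $X$ and $\tilde X$.

**Theorem 3.** *Assume (P). Let $X,\tilde X$ be deterministic, with $k\le d$ and $\lambda(X,\tilde X)\le d^{1-\beta}$ for a fixed $\beta\in(0,1)$. Then*
$$\mathcal R_b(X,\tilde X)=\frac1\pi\arccos\sqrt{\mathcal E(X,\tilde X)}+o(1).$$

Among candidates satisfying this condition, choosing the highest score is thus asymptotically optimal.

**Corollary 4.** *Assume (P) and (G) with $\Sigma_0=I$. Let $\tilde X=q(X)$ entrywise, where $q$ is a fixed nonzero, odd, nondecreasing function with finitely many values. Then, for $\zeta\sim N(0,1)$,*
$$\mathcal R_b(X,\tilde X)=\tfrac1\pi\arccos\operatorname{Corr}(\zeta,q(\zeta))+o_P(1).$$

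For example, consider compressing 32-bit entries by a factor of 32. Keeping one bit per entry gives limiting error about $0.206$. Keeping $d/32$ features gives limiting error at least $0.443$, however those features are learned.

## 4 Related Work

**Dimension complexity.** Kamath, Montasser and Srebro [2] study the dimension needed to approximate a hypothesis class by linear predictors under a given distribution. They explain why lower bounds are much harder for the zero-one loss than for the squared loss. Theorem 2 is a bound of this kind with the exact constant, subject to (P). Counting sign patterns shows that small error needs $\Omega(d)$ dimensions at any precision, but it loses constants and gives no information about the features. Approximate sign rank [3, 4] is a different quantity, because it requires accuracy under every distribution. Results for linear projections, such as [5, 6], do not cover arbitrary feature maps.

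**Identifiability.** Under a diversity condition, softmax models with identical output distributions have linearly related representations [7]. Closeness in relative entropy does not imply an approximate version of this [8], while closeness of logits does [9]. Theorem 1 assumes only that most *signs* agree, and uses the Gaussianity of one representation.

**Gaussian universality.** Universality theorems for classifiers [10, 11] impose conditions on the features, and universality can fail without them [12]. Theorem 3 is in that spirit. Theorems 1 and 2 impose no such condition on the compressed features.

**Techniques.** Our proofs draw on several earlier ideas:

- Conditioning to remove correlations appears in [13, 14].
- Lemma 8 combines Stein's method [15] with information bounds for adaptive choices [16]. Its use of smoothing and of short descriptions is related to [17, 18].
- Lemma 7 plays the role of the critical-index decomposition of a halfspace [19], without independent coordinates.
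- Lemma 11 uses a regularized scatter estimator, in the spirit of [20, 21].

## 5 Conclusion and Future Work

For Gaussian embeddings, random linear tasks and precision $d^{o(1)}$, the row-scaled eigenspace overlap score is both necessary and sufficient for accurate classification, and PCA is an optimal dimensionality reduction.

The results are asymptotic, and the proofs give slow rates, so we make no numerical claim at dimensions such as $d=300$. We do not know whether (P) can be removed. Non-Gaussian versions of Theorems 1 and 2, and nonlinear downstream models, also remain open.

## References

1. A. May, J. Zhang, T. Dao, C. Ré. On the downstream performance of compressed word embeddings. NeurIPS, 2019.
2. P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT, 2020.
3. B. Chornomaz, S. Moran, T. Waknine. On reductions and representations of learning problems in Euclidean spaces. arXiv:2411.10784.
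4. R. Bindua, H. Hatami, H. Karimi, R. Robere. Lower bounds for approximate sign rank. arXiv:2605.01038.
5. A. Kabán, R. Durrant. Structure-aware error bounds for linear classification with the zero-one loss. arXiv:1709.09782.
6. Configuring project-then-quantize embedding compression: an exact distortion-rate law and recall prediction. arXiv:2612.17664.
7. G. Roeder, L. Metz, D. Kingma. On linear identifiability of learned representations. arXiv:2007.00810.
8. B. Nielsen, E. Marconato, A. Dittadi, L. Gresele. When does closeness in distribution imply representational similarity? arXiv:2506.03784.
9. B. Nielsen, E. Marconato, L. Gresele, A. Dittadi, S. Buchholz. Logit distance bounds representational similarity. arXiv:2602.15438.
10. A. Montanari, B. Saeed. Universality of empirical risk minimization. COLT, 2022.
11. A. Montanari, F. Ruan, B. Saeed, Y. Sohn. Universality of max-margin classifiers. arXiv:2310.00176.
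12. X. Mai, Z. Liao. The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. arXiv:2410.05609.
13. P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
14. R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Relat. Fields, 2020.
15. C. Stein. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. Sixth Berkeley Symposium, 1972.
16. D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
17. R. Latała. Estimates of moments and tails of Gaussian chaoses. Ann. Probab., 2006.
18. R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. GAFA, 2018.
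19. R. Servedio. Every linear threshold function has a low-weight approximator. Comput. Complexity, 2007.
20. R. Maronna. Robust M-estimators of multivariate location and scatter. Ann. Statist., 1976.
21. J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. JCSS, 2002.
22. R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

## Appendix A: Background

We use two standard estimates [22].

- For $n\ge d$ independent isotropic vectors in $\mathbb R^d$ with bounded sub-Gaussian norm, the sample second-moment matrix is within $O_P(\sqrt{d/n})$ of $I$ in operator norm.
- For a class of VC dimension $k$, the expected uniform error of averages over $m$ samples is $O(\sqrt{k/m})$.

Information is measured in nats. For a random vector $\xi$, let $\mathcal K(\xi)$ be its relative entropy with respect to the standard Gaussian. The expected relative entropy of its conditional law given $\Theta$ is $\mathcal K(\xi\mid\Theta)=\mathcal K(\xi)+I(\xi;\Theta)$.

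**Lemma 5.** *Let $\xi\in\mathbb R^d$ and $J=\mathcal K(\xi\mid\Theta)$, and let $0\preceq Q\preceq I$ be determined by $\Theta$. Then*
$$\tfrac12\mathbb E\operatorname{tr}Q-2J\ \le\ \mathbb E\,\xi^TQ\xi\ \le\ 2\,\mathbb E\operatorname{tr}Q+4J .$$
*If $J=o(d)$, then $\mathbb E|\xi^TQ\xi-\operatorname{tr}Q|=o(d)$.*

*Proof.* For a standard Gaussian vector $G$ and $0<s\le1/4$, diagonalizing $Q$ gives
$$\log\mathbb Ee^{-G^TQG/2}\le-\tfrac14\operatorname{tr}Q,\qquad \log\mathbb Ee^{G^TQG/4}\le\tfrac12\operatorname{tr}Q,$$
$$\log\mathbb Ee^{s|G^TQG-\operatorname{tr}Q|}\le\log2+2s^2d.$$
Conditionally on $\Theta$, apply the variational inequality $\mathbb E_\mu\phi\le \mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^\phi$. For the last claim, let $s\to0$ slowly. ∎

## Appendix B: A Gaussian Limit for Adaptively Chosen Classifiers

Throughout this appendix:

- $Z\in\mathbb R^D$, with $d\le D\le2d$, satisfies $\mathbb EZZ^T=I$ and $\lambda:=\lambda(Z)\le d^{1-\beta}$ for a fixed $\beta\in(0,1)$.
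- $\omega$ is a random element independent of $Z$, and $\xi=\xi(\omega)\in\mathbb R^d$ satisfies $\mathcal K(\xi)=o(d)$.
- A *short message* is a random variable $\Theta$, generated from $\omega$ and fresh randomness, with $I(\omega;\Theta)=o(d)$.

Bessel's inequality gives $|\mathbb E[FZ]|^2\le\mathbb E|F|^2$. Taking $F=\operatorname{sign}(|Z|^2-D)$ in Definition 2 gives $\mathbb E\big||Z|^2-D\big|\le\sqrt{D\lambda}$. Hence $\Pr(|Z|^2>2D)=o(1)$.

Set $\sigma^2=\beta\log d/(8D)$, and let $G$ always denote a fresh standard Gaussian vector in $\mathbb R^D$. If $u$ is a function of $(\omega,\Theta)$, the Gaussian channel bound gives
$$I(\omega;u+\sigma G\mid\Theta)\le\frac{\mathbb E|u|^2}{2\sigma^2}=O\Big(\frac d{\log d}\Big)\,\mathbb E|u|^2. \tag{1}$$

### B.1 Estimating the Stein Discrepancy

A *weight* is a complex function $W(Z)$ with $|W|\le1$ that vanishes when $|Z|^2>2D$. Define
$$\Delta_W(u)=\mathbb E_Z\big[W\,(Z-iu)\,e^{i\langle u,Z\rangle}\big].$$
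By Bessel's inequality, $|\Delta_W(u)|\le1+|u|$. The next lemma recovers this vector from a very noisy copy of $u$.

**Lemma 6.** *For each weight $W$ there is a map $\hat\Delta_W$ with the following property. For each fixed $C$ and all large $d$, uniformly in $W$ and in $|u|\le C$,*
$$\mathbb E_G|\hat\Delta_W(u+\sigma G)-\Delta_W(u)|^2\le d^{-\beta/2}.$$

*Proof.* Let $W'=We^{\sigma^2|Z|^2/2}$, so $|W'|\le d^{\beta/8}$. Define $\hat\Delta_W=\Delta_{W'}$ by the same formula as above. For $y=u+\sigma G$,
$$\mathbb E_G\big[(Z-iy)e^{i\langle y,Z\rangle}\big]=(Z-iu+\sigma^2Z)\,e^{i\langle u,Z\rangle-\sigma^2|Z|^2/2}.$$
The bias therefore has norm at most $\sigma^2$. The Jacobian of $\hat\Delta_W$ at $y$ is
$$i\,\mathbb E\big[W'e^{i\langle y,Z\rangle}(ZZ^T-I)\big]+y\,\mathbb E\big[W'e^{i\langle y,Z\rangle}Z\big]^T.$$
Its squared Frobenius norm is at most $d^{\beta/4}(4\lambda+2|y|^2)$. By the Gaussian Poincaré inequality, the mean squared error is at most
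$$\sigma^4+\sigma^2d^{\beta/4}(4\lambda+2C^2+2\sigma^2D)=O(d^{-3\beta/4}\log d).\qquad∎$$

### B.2 Finding the Scale of a Classifier

A logit $\langle v,Z\rangle$ may usually be far smaller than its root mean square $|v|$. Its sign is then not close to a Lipschitz function at scale $|v|$. We fix this by describing the large part of $v$ in a short message.

**Lemma 7.** *Assume (P). Let $V\subseteq\mathbb R^D$ be a fixed subspace, and let $v(\omega)\in V$ satisfy $|v|\le2^b$ with probability $1-o(1)$. For each $\gamma\in(0,1)$ there are $\eta=\eta(\gamma)\in(0,1)$ and a short message determining $v_0\in V$ and $r\ge1$ such that, with probability $1-o(1)$,*
$$|v-v_0|\le r,\qquad\text{and either}\quad r=1\quad\text{or}\quad \Pr_Z(|\langle v,Z\rangle|\le\eta r)\le\gamma .$$

*Proof.* Set
$$N=\lceil8/\gamma\rceil,\qquad\tau=\gamma/48,\qquad\eta=\tau/N,\qquad T=1+2/\sqrt\gamma .$$
Let $\mathcal M=\{\tau2^j:0\le j\le\lceil\log_2b\rceil\}$. Its largest element $M_*$ lies in $[\tau b,2\tau b]$.

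Start from $(v_0,r)=(0,2^b)$. Stop if the conclusion holds, and declare failure if $|v-v_0|>r$. Otherwise perform the following round, which halves $r$. There are at most $b$ rounds.

*One round.* Expectations here are over $Z$. Put
$$u=\frac{v-v_0}r,\qquad H=\frac{\langle v_0,Z\rangle}r,\qquad s=\frac{\langle v,Z\rangle}r=H+\langle u,Z\rangle,$$
and let $\mathcal F=\{|H|\le T,\ |Z|^2\le2D\}$. Both $H$ and $\mathcal F$ are specified by the message so far. We have $\Pr(|s|\le\eta)>\gamma$ and $\Pr(|\langle u,Z\rangle|>2/\sqrt\gamma)\le\gamma/4$. Hence, for large $d$,
$$\Pr(\mathcal F,\ |s|\le\eta)\ge\gamma/2.$$

Choose the largest $M\in\mathcal M$ satisfying
$$\mathbb E[1_{\mathcal F}\min(s^2,M^2)]\le\tau^2. \tag{2}$$
The value $M=\tau$ always qualifies.

The Fejér kernel $1+2\sum_{j=1}^{N-1}(1-j/N)\cos jx$ is nonnegative, and is at least $N/2$ for $|x|\le1/N$. Evaluated at $x=s/M$, its expectation on $\mathcal F$ is therefore at least $N\gamma/4$. It follows that some $1\le j<N$ satisfies
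$$\kappa:=\mathbb E[1_{\mathcal F}\cos\theta s]\ge\gamma/8,\qquad\text{where }\theta=j/M .$$
For the weight $W=1_{\mathcal F}e^{i\theta H}$,
$$\theta^{-1}\operatorname{Im}\Delta_W(\theta u)=\theta^{-1}\mathbb E[1_{\mathcal F}Z\sin\theta s]-\kappa u .$$
The first term on the right has norm at most $\tau$, by (2) and Bessel's inequality.

Append $M$, $j$, $\hat\kappa=\tau\lceil\kappa/\tau\rceil$ and $y=\theta u+\sigma G$ to the message. Let $\hat u$ be the projection onto $V$ of $-(\hat\kappa\theta)^{-1}\operatorname{Im}\hat\Delta_W(y)$. Since $|\theta u|\le N/\tau$, Lemma 6 gives
$$\theta^{-1}|\hat\Delta_W(y)-\Delta_W(\theta u)|\le\tau$$
except with probability $4b^2d^{-\beta/2}$. In that case $|\hat u-u|\le3\tau/\hat\kappa\le1/2$. Update the state to $(v_0+r\hat u,\ r/2)$. The total failure probability is $o(1)$.

*Information.* The discrete symbols cost $O(b\log b)=o(d)$ in total. By (1) and the chain rule, the vectors $y$ cost $O(d/\log d)\,\mathbb E\sum M^{-2}$, where the sum is over rounds. Rounds with $M=M_*$ contribute $O(1)$ to this sum.

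If $M<M_*$, then $\mathbb E[1_{\mathcal F}\min(s^2,4M^2)]>\tau^2$. Let $T'=T+4M_*/\tau$. The region $|s|\le\eta$ contributes at most $\tau^2/4$ to this expectation. So does the region $|s|>T'$, since on $\mathcal F$ it forces $|\langle u,Z\rangle|>4M_*/\tau$. Therefore
$$M^{-2}\le8\tau^{-2}\Pr_Z\big(\eta r<|\langle v,Z\rangle|\le T'r\big).$$
As $r$ runs through powers of two, each number lies in at most $1+\log_2(T'/\eta)=O(\log b)$ of these intervals. Thus $\sum M^{-2}=O(\log b)$, and the total information is $O(d\log b/\log d)=o(d)$. ∎

### B.3 Gaussian Replacement

From now on, $\zeta$ and $\zeta'$ are fresh standard normal variables.

**Lemma 8.** *Let $a=A\xi/\sqrt d$, where $A\in\mathbb R^{D\times d}$ is fixed and $\|A\|\le1$. Let $\Theta$ be a short message. Let $u_1,u_2$ be functions of $(\omega,\Theta)$ that are orthogonal to $a$ and are bounded by a constant with probability $1-o(1)$. Let $\Psi:\mathbb R^3\to[-1,1]$ be determined by $(\Theta,Z)$ and have a fixed Lipschitz constant. Then*
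$$\mathbb E\,\Psi\big(\langle u_1,Z\rangle,\langle u_2,Z\rangle,\langle a,Z\rangle\big)=\mathbb E\,\Psi\big(\langle u_1,Z\rangle,\langle u_2,Z\rangle,|a|\zeta\big)+o(1).$$

*Proof.* By Lemma 5, we may restrict to an event $\mathcal G$ of probability $1-o(1)$ on which $a,u_1,u_2$ are bounded. By Chebyshev's inequality, the arguments of $\Psi$ then lie in a large fixed cube, outside a set of arbitrarily small probability.

Extend $\Psi$ from this cube periodically by reflection. A Fejér mean of fixed order approximates the extension uniformly and is bounded by one. Its coefficients are determined by $(\Theta,Z)$ and have modulus at most one. Multiplying them by the indicator of $|Z|^2\le2D$ costs $o(1)$.

It therefore suffices to consider
$$\varphi(\theta)=\mathbb E_Z\big[We^{i\langle u+\theta a,Z\rangle}\big],$$
where $W$ is a weight determined by $\Theta$ and $u$ is a fixed linear combination of $u_1,u_2$. We must show that $\varphi(\theta)-e^{-\theta^2|a|^2/2}\varphi(0)\to0$ in mean on $\mathcal G$. Since $u\perp a$,
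$$\varphi'(\theta)=-\theta|a|^2\varphi(\theta)+i\,a^T\Delta_W(u+\theta a). \tag{3}$$

Fix $\theta$ in a bounded interval, and append $y=1_{\mathcal G}(u+\theta a)+\sigma G$ to the message. The message remains short by (1). Let $e$ be the projection of $\hat\Delta_W(y)$ onto a fixed ball that contains all values of $\Delta_W(u+\theta a)$ on $\mathcal G$. Lemma 6 gives
$$\mathbb E\,1_{\mathcal G}\,|a^T\Delta_W(u+\theta a)|\le d^{-1/2}\,\mathbb E|\xi^TA^Te|+o(1).$$
The vector $A^Te$ is bounded and is determined by a short message. Applying Lemma 5 with rank-one matrices to its real and imaginary parts shows that the right side is $o(1)$, uniformly in $\theta$. Integrating (3) finishes the proof. ∎

**Proposition 9.** *Let $b$, $V$ and $v$ be as in Lemma 7, and let $P$ be the projection onto $V$. Let $A$ be a fixed matrix with $A^TA=I_d$. Put*
$$a=\frac{A\xi}{\sqrt d},\qquad t=\langle a,Z\rangle,\qquad L=\langle v,Z\rangle,\qquad \mathrm{err}=\mathbb E\,\frac{1-\operatorname{sign}(t)\operatorname{clip}(L)}2.$$
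*Then:*

1. $\mathrm{err}\ge\frac1\pi\mathbb E\arccos(|Pa|/|a|)-o(1)$.
2. *There is $\rho(\omega)\ge0$ with* $\mathbb E\min(1,|\rho L-t|)\le6\,\mathrm{err}+o(1)$.

*Proof.* Fix $\gamma$ and apply Lemma 7. Write $L/r=H+\langle u,Z\rangle$ as in its proof. The function $\psi(s)=\operatorname{clip}(rs/\max(1,\eta r))$ is $1/\eta$-Lipschitz, and $\psi(L/r)=\operatorname{clip}(L)$ except with probability $\gamma+o(1)$.

Let $\chi(s)=\operatorname{clip}(s/\gamma)$. By Lemmas 5 and 8, $|a|\to1$ in probability and $t$ is asymptotically standard normal. So exchanging $\operatorname{sign}$ and $\chi$ costs $O(\gamma)+o(1)$. We omit errors of this size below and let $\gamma\to0$ at the end.

*Part 1.* Put $a_1=Pa$ and $a_2=(I-P)a$. Both $u$ and $a_1$ are orthogonal to $a_2$. Apply Lemma 8 to $a_2$, with $\Psi(s_1,s_2,s_3)=\psi(H+s_1)\chi(s_2+s_3)$. Since $|\psi|\le1$,
$$1-2\,\mathrm{err}\le\mathbb E\,\big|\mathbb E_\zeta\,\chi(\langle a_1,Z\rangle+|a_2|\zeta)\big|.$$
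Append $|a_2|$ to the message, truncated at 2 and rounded to a multiple of $1/d$. A second application of Lemma 8 replaces $\langle a_1,Z\rangle$ by $|a_1|\zeta'$. The claim follows from
$$\mathbb E_{\zeta'}\big|\mathbb E_\zeta\operatorname{sign}(|a_1|\zeta'+|a_2|\zeta)\big|=1-\tfrac2\pi\arccos(|a_1|/|a|).$$

*Part 2.* Write $u=\mu a+u_\perp$ with $u_\perp\perp a$. Then
$$L/r=S+\mu t,\qquad S=H+\langle u_\perp,Z\rangle.$$
We have $|\mu|\le2$ with probability $1-o(1)$. Append $\mu$ to the message, truncated and rounded as above. Lemma 8 replaces $t$ by $\zeta$ and leaves $(S,\mu)$ unchanged. Since $\psi$ preserves signs,
$$\mathrm{err}\ge\tfrac12\Pr\big(\zeta(S+\mu\zeta)\le0\big).$$
Condition on $(S,\mu)$. If $\mu\le0$, this probability is at least $1/2$, and we take $\rho=0$. If $\mu>0$, it equals $\Pr(0\le\zeta\le|S|/\mu)$, which is at least $\frac13\min(1,|S|/\mu)$. We then take $\rho=1/(r\mu)$, so that $\rho L-t=S/\mu$.

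This proves the bound for a $\rho$ that depends on $(\omega,\Theta)$. Choosing a nearly optimal $\rho$ for each $\omega$ removes the dependence on $\Theta$ and $\gamma$. ∎

## Appendix C: Reducing an Arbitrary Compression

We now place any compression in the setting of Proposition 9. The word will be $\omega$, and $Z$ will describe a task together with its classifier.

The risk and the score depend only on column spans, so we take $\Sigma_0=I$. Let $x_i$ be the rows of $X$. Let $f_i\in\mathbb R^k$ be the rows of $\sqrt n\,\tilde U$, padded with zeros if necessary.

**Lemma 10.** *Assume (P) and (G). Let $\mathcal B$ be an event whose probability is bounded away from zero, on which $\mathcal R_b\le\varepsilon_d$ for a deterministic $\varepsilon_d$ and $\|X^TX/n-I\|=o(1)$ uniformly. Then there is an instance of Proposition 9, with $\dim V=k$, such that:*

- *(a) $\omega=(x,f)$ is a uniformly chosen row $(x_i,f_i)$ of a random outcome in $\mathcal B$, $\xi=x$, and $v$ is a fixed linear function of $f$;*
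- *(b) $\mathrm{err}\le\varepsilon_d+o(1)$;*
- *(c) some function $w$ of $Z$ has $\mathcal K(w)=o(d)$ and $\mathbb E|w-A^TZ|^2=o(d)$.*

*Proof.* Increasing $b$ can only decrease the risk, so assume $b\ge\log_2d$. Condition on $\mathcal B$.

*Step 1: make the word independent of the classifiers.* Take $U=X(X^TX)^{-1/2}$, and write $w\sim N(0,I_d)$ for the task. Each row of $U$ makes an angle $o(1)$ with $x_i$. We may therefore use the labels $\operatorname{sign}\langle x_i,w\rangle$ at a cost of $o(1)$.

Sample $m=\lceil d\log d\rceil$ rows $(x_i,f_i)$ with replacement, and round their coordinates to multiples of $2^{-b}/d$. Call the resulting list $\mathcal S$. Each coordinate has bounded second moment, so $\mathcal S$ has entropy $O(mdb)=d^{2+o(1)}$.

Let $g(w,\mathcal S)$ minimize the loss on this list over weight vectors $|g|\le2^b$. Rounding changes each logit by at most $d^{-1/2}$, and changes each label with probability $o(1)$. Since $\operatorname{clip}(s)=\frac12\int_{-1}^1\operatorname{sign}(s-s')\,ds'$, the VC bound for affine halfspaces applies to our loss. So on a fresh uniform row $(x,f)$, the logit $\langle f,g\rangle$ has expected loss at most $\varepsilon_d+o(1)$.

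Relative entropy is convex, and is superadditive with respect to product measures. Hence
$$\mathcal K(x\mid\mathcal S)\le\frac{\mathcal K(X\mid\mathcal S)}n\le\frac{\log(1/\Pr(\mathcal B))+d^{2+o(1)}}n=o(d).$$
Fix a value of $\mathcal S$ for which $\mathcal K(x)=o(d)$ and the loss is at most $\varepsilon_d+o(1)$. Now $(x,f)$ is independent of $(w,g)$, the task $w$ is exactly Gaussian, and $\mathbb E|f|^2\le k$.

*Step 2: split the tasks into cells.* Add independent $N(0,d^{-2}I_k)$ noise to $g$. This changes the loss by $o(1)$. The vector $Y=(w,g)$ now has dimension $D=d+k$ and differential entropy at least $-k\log d$.

We split the law of $Y$ repeatedly. In a cell with second-moment matrix $K$, put $Z=K^{-1/2}Y$. Choose $F$ attaining at least half of $\lambda(Z)$, and let $F'=(F-\mathbb EF)/2$. Assign $Y$ to two children with probabilities $(1\pm F'(Z))/2$.

Each child has conditional probability $1/2$. In the two children, $Z$ has second-moment matrices $I\pm B$, where $B=\mathbb E[F'ZZ^T]$ and $\|B\|_F^2\ge\lambda(Z)/8$. The average change in $\log\det K$ is therefore
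$$\tfrac12\log\det(I-B^2)\le-\lambda(Z)/16 .$$

Initially $\log\det K\le O(db)$. After $j\le d$ levels, the conditional differential entropy of $Y$ has fallen by at most $j$. Gaussians maximize entropy, so $\mathbb E\log\det K\ge-O(db)$ at every such level. Consequently some level $j\le d^{3/4}$ has $\mathbb E\lambda(Z)=O(d^{1/4}b)$. At this level, all but an $o(1)$ fraction of the cells have $\lambda(Z)\le\sqrt d$. Every cell has probability $2^{-j}$, so $\mathcal K(w)\le j$ within each cell.

*Step 3: identify the labels.* In a cell, let $\Sigma=\mathbb E[ww^T]$, and define
$$Ax=K^{1/2}(\Sigma^{-1/2}x,0),\qquad v=K^{1/2}(0,f),\qquad V=K^{1/2}(\{0\}\times\mathbb R^k).$$
Then $A^TA=I$, $A^TZ=\Sigma^{-1/2}w$ and $\langle v,Z\rangle=\langle f,g\rangle$. Averaged over cells, $\mathbb E|v|^2=O(4^bd)$. Thus $|v|\le2^{2b}$ with probability $1-o(1)$, and we use precision $2b$ in Proposition 9.

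Let $Q$ be the average of $(\Sigma^{1/2}-I)^2$ over cells. Since $\mathbb E\Sigma=I$, we have $Q\preceq2I$. The inequality $(s-1)^2\le s^2-1-2\log s$ and the Gaussian entropy bound give
$$\mathbb E|w-A^TZ|^2=\operatorname{tr}Q\le-\mathbb E\log\det\Sigma\le2j=o(d).$$
By Lemma 5,
$$\mathbb E\big(t-\langle x,w\rangle/\sqrt d\big)^2=\mathbb E\,x^TQx/d=o(1).$$
Since $\langle x,w\rangle/\sqrt d$ is asymptotically standard normal, its sign agrees with that of $t$ with probability $1-o(1)$.

Each required size bound holds in all but an $o(1)$ fraction of the cells, and the loss is bounded. We can therefore fix one cell in which these bounds and (b) all hold. ∎

## Appendix D: Proofs of the Main Results

It suffices to prove the lower bounds in Theorems 1 and 2 for $\mathcal R_b$. We can then apply them to $\Lambda\tilde X$ for a nearly optimal rational $\Lambda$, which leaves $k$ and $\mathcal E^*$ unchanged. The condition on $X^TX$ in Lemma 10 holds with probability $1-o(1)$, so we always include it in $\mathcal B$.

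### D.1 Proof of Theorem 2

Suppose that, along a subsequence, $\mathcal R_b\le\frac1\pi\arccos\sqrt{k/d}-\delta$ with probability at least $\delta>0$. Apply Lemma 10. The matrix $A^TPA$ lies between $0$ and $I$ and has trace at most $k$. By Lemma 5, $|Pa|^2\le k/d+o_P(1)$ and $|a|=1+o_P(1)$. This contradicts part 1 of Proposition 9.

For PCA, let $U$ consist of the left singular vectors of $X$, with random signs. The law of $X$ is invariant under rotations on the left, so $U$ is Haar distributed. Let $U_k$ be its first $k$ columns, and use
$$p=2^{b/2}\sqrt{n/k}\;U_k\,(z_1,\dots,z_k)^T.$$
With probability $1-o(1)$, this vector is feasible and a given logit has $|p_i|\ge1$. The probability that $p_i$ has the wrong sign is $1/\pi$ times the angle between row $i$ of $U$ and its truncation to $k$ coordinates. The direction of that row is uniform, so the squared cosine of this angle is $k/d+o_P(1)$. ∎

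### D.2 Removing Outliers

Part 2 of Proposition 9 controls most logits but allows the others to be huge. The next lemma shows that such outliers affect few directions.

**Lemma 11.** *Fix $\delta>0$. Let $h\in\mathbb R^d$ be independent of $(w,\hat w)$, and suppose that*
$$\mathcal K(w)=o(d),\qquad\mathbb E|w-\hat w|^2\le\delta d,\qquad\mathbb E\min(1,\langle h,\hat w\rangle^2)\le\delta .$$
*Then, for large $d$, there is a deterministic $0\prec Q\preceq I$ with $\operatorname{tr}(I-Q)\le C\delta d$ and $\mathbb E\min(1,h^TQh)\le C\delta$, where $C$ is absolute.*

*Proof.* By setting $h=0$ on an event of probability at most $\delta$, we may assume that $h$ is bounded. The function
$$\operatorname{tr}Q-\log\det Q+d\,\mathbb E\log(1+h^TQh)$$
then has a positive definite minimizer. With $s=h^TQh$, stationarity gives
$$Q^{-1}=I+d\,\mathbb E\frac{hh^T}{1+s},\qquad \nu:=\operatorname{tr}(I-Q)=d\,\mathbb E\frac s{1+s}.$$
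So $Q\preceq I$ and $\mathbb E\min(1,s)\le2\nu/d$. It remains to bound $\nu$.

Choose $C_1\ge100$ such that the binary entropy of $1/C_1$ is at most $1/32$, and suppose that $\nu\ge C_1\delta d$. Draw $N=\lfloor\nu\rfloor$ fresh independent vectors $h_i$ from the law of $h$ reweighted by the density $\frac d\nu\cdot\frac s{1+s}$. Let $s_i=h_i^TQh_i$. The unit vectors $e_i=Q^{1/2}h_i/\sqrt{s_i}$ satisfy $\mathbb Ee_ie_i^T=(I-Q)/\nu$. Define
$$S=\{i:|\langle h_i,\hat w\rangle|\le1\},\qquad M=\sum_{i\in S}\frac{h_ih_i^T}{s_i},\qquad B=M(I+M)^{-1}.$$
The form of the density gives
$$\Pr(i\notin S)\le\delta d/\nu\le1/C_1,\qquad \mathbb E\,\hat w^TM\hat w\le N\delta d/\nu\le\delta d.$$
Since $B\preceq M$ and $B\preceq I$,
$$\mathbb E\,w^TBw\le2\,\mathbb E\,\hat w^TM\hat w+2\,\mathbb E|w-\hat w|^2\le4\delta d. \tag{4}$$

Let $M_0=\sum_{i\in S}e_ie_i^T$. Since $M=Q^{-1/2}M_0Q^{-1/2}$ and $Q\preceq I$, the ordered eigenvalues of $M$ dominate those of $M_0$. Moreover,
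$$\mathbb E\operatorname{tr}M_0\ge7N/8,\qquad \mathbb E\operatorname{tr}M_0^2\le N+N^2/\nu\le2N.$$
The inequality $\frac\mu{1+\mu}\ge\frac\mu2-\frac{\mu(1+\mu)}{16}$, valid for $\mu\ge0$, now gives $\mathbb E\operatorname{tr}B\ge N/4$.

The matrix $B$ is determined by the $h_i$, which are independent of $w$, and by $S$, which has entropy at most $N/32$. Lemma 5 gives
$$\mathbb E\,w^TBw\ge N/8-N/16-o(d).$$
With (4), this yields $N\le64\delta d+o(d)$, contradicting $\nu\ge100\delta d$. ∎

### D.3 Proof of Theorem 1

**Lower bound.** We find an absolute constant $C$ such that, for each fixed $\varepsilon>0$,
$$\Pr(\mathcal R_b\le\varepsilon,\ 1-\mathcal E^*>C\varepsilon)\to0. \tag{5}$$
Applying (5) on increasingly fine finite grids of $\varepsilon$ gives the bound with $c=1/C$.

If (5) fails, pass to a subsequence and apply Lemma 10 to the event in (5). All implied constants below are absolute, and $d$ is large in terms of $\varepsilon$.

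*Step 1: the classifier weights linearly encode the task.* Part 1 of Proposition 9 and Lemma 5 give $\|(I-P)A\|_F^2=O(\varepsilon d)$. Since $k\le d$, there is a singular value decomposition $PA=\sum_{j\le k}s_jp_jq_j^T$ in which the $p_j$ span $V$. Put $\Gamma=\sum_jp_jq_j^T$. Then $\Gamma\Gamma^T=P$, and
$$\|\Gamma-A\|_F^2=k+d-2\sum_js_j\le2\Big(d-\sum_js_j^2\Big)=O(\varepsilon d).$$
By property (c), the vector $\hat w=\Gamma^TZ$ satisfies $\mathbb E|w-\hat w|^2=O(\varepsilon d)$.

*Step 2: the reconstruction error is nearly orthogonal to most tasks.* Take $\rho$ from part 2 of Proposition 9, and set
$$h=\rho\,\Gamma^Tv-x/\sqrt d .$$
This is a function of $\omega$, so it is independent of $(w,\hat w)$. Since $v\in V$,
$$\langle h,\hat w\rangle=(\rho L-t)-\langle(\Gamma-A)x,Z\rangle/\sqrt d .$$
By Lemma 5, the last term has mean square $O(\varepsilon)$. Hence $\mathbb E\min(1,\langle h,\hat w\rangle^2)=O(\varepsilon)$. Let $Q$ be the matrix given by Lemma 11.

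*Step 3: decode.* Put $\hat x=\sqrt d\,\rho\,Q\Gamma^Tv$ if $h^TQh\le1$, and $\hat x=0$ otherwise. By property (a), $\hat x$ is always a nonnegative multiple of $B_0f$ for one fixed matrix $B_0$.

In the first case, $x-\hat x=(I-Q)x-\sqrt d\,Qh$ and $|Qh|^2\le h^TQh$. The second case has probability $O(\varepsilon)$, and $\mathbb E\big||x|^2/d-1\big|=o(1)$. Lemmas 5 and 11 therefore give
$$\mathbb E|x-\hat x|^2=O(\varepsilon d).$$

By property (a) again, some outcome in $\mathcal B$ satisfies
$$\sum_i\inf_{\Lambda_{ii}>0}|x_i-\Lambda_{ii}B_0f_i|^2=O(\varepsilon nd).$$
The matrix with rows $\Lambda_{ii}B_0f_i$ has its columns in $\operatorname{span}(\Lambda\tilde X)$. If $\Pi$ is the projection onto this span, then
$$d\,\big(1-\mathcal E(X,\Lambda\tilde X)\big)=\|(I-\Pi)U\|_F^2\le\frac{\|(I-\Pi)X\|_F^2}{(1-o(1))\,n}.$$
So this outcome has $1-\mathcal E^*=O(\varepsilon)$. For large enough $C$, this contradicts the definition of $\mathcal B$.

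**Upper bound.** Fix any $\Lambda$, and let $u_i$ and $\hat u_i$ be the rows of $U$ and $\Pi U$. The logits $p=2^{b/2}\sqrt{n/d}\;\Pi Uz$ are feasible with probability $1-o(1)$. With probability tending to one, all but $o(n)$ rows have $|u_i|^2=(1+o(1))d/n$.

For such a row, put $\delta_i=|u_i-\hat u_i|/|u_i|$. If $\delta_i\le1/2$, the expected loss on this row is at most $\frac1\pi\arcsin\delta_i+o(1)$. Otherwise it is at most $1\le2\delta_i$. The Cauchy–Schwarz inequality gives
$$\mathcal R_b(X,\Lambda\tilde X)\le2\sqrt{1-\mathcal E(X,\Lambda\tilde X)}+o_P(1),$$
uniformly in $\Lambda$.

**Optimality of the exponents.** Setting the first $\lfloor\delta n\rfloor$ rows of $X$ to zero gives $1-\mathcal E^*\ge\delta-o_P(1)$ and $\mathcal R^*\le\delta/2+o_P(1)$. PCA with $k=\lfloor(1-\delta)d\rfloor$ gives $1-\mathcal E^*=\delta+o(1)$, while Theorem 2 gives $\mathcal R^*\ge\sqrt\delta/\pi-o_P(1)$. ∎

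### D.4 Proof of Theorem 3

Here words and tasks exchange roles. Let $Z$ be a uniform row of $\sqrt n\,U_+$, and take
$$\omega=\xi=z,\qquad A=U_+^TU,\qquad V=U_+^T\operatorname{span}\tilde X,\qquad v=U_+^Tp/\sqrt n,$$
where $p$ is optimal for the task $z$. Then $\mathrm{err}=\mathcal R_b$ and $\operatorname{tr}(A^TPA)=d\,\mathcal E$. Lemma 5 and part 1 of Proposition 9 give the lower bound.

For the upper bound, pass to a subsequence on which $\mathcal E$ converges. If the limit is zero, use $p=0$. Otherwise use $v=2^{b/2}Pa$, which is feasible with probability $1-o(1)$. Two applications of Lemma 8 show that $\langle Pa,Z\rangle$ and $\langle(I-P)a,Z\rangle$ are asymptotically independent Gaussians with variances $\mathcal E$ and $1-\mathcal E$. The loss is therefore $\frac1\pi\arccos\sqrt{\mathcal E}+o(1)$. ∎

### D.5 Proof of Corollary 4

Whiten each pair $(X_{ij},q(X_{ij}))$ by its population covariance, which is invertible. This gives independent isotropic sub-Gaussian rows $Z_i\in\mathbb R^{2d}$, each made of independent centered blocks of size two. By duality,
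$$\sup_{|F_i|\le1}\Big\|\frac1n\sum_iF_i(Z_iZ_i^T-I)\Big\|_F=\sup_{\|B\|_F\le1}\frac1n\sum_i\big|\langle B,Z_iZ_i^T-I\rangle\big|.$$
For each $B$, independence of the blocks gives $\operatorname{Var}(Z_i^TBZ_i)=O(1)$. Symmetrization and contraction [22] then bound the expected supremum by $O(1+d/\sqrt n)$.

The sample second-moment matrix tends to $I$ in operator norm, so whitening by it changes this bound by at most a constant factor. Hence $\lambda(X,\tilde X)=O_P(1+d^2/n)$. The same convergence gives $\mathcal E=\operatorname{Corr}(\zeta,q(\zeta))^2+o_P(1)$. Theorem 3 now applies with any $0<\beta<\min(\alpha,1)$. ∎
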